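# Optimal Learning Estimates in Arbitrary Norms via Integral Operators and Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a regression function in a reproducing kernel Hilbert space (RKHS) can be learned in the uniform norm, in $C^s$, or in any other norm for which the embedding is compact. The Mercer kernel and the marginal distribution are arbitrary. Up to absolute constants, the optimal error of linear schemes equals a chaining functional of the integral operator. It is attained, without knowledge of the marginal, by using a different Tikhonov parameter on each link of a chain. No scheme, linear or not, does better by more than a factor $C\log m$, where $m$ is the sample size. Nonlinear schemes can gain a factor $c\log m/\log\log m$, while a single Tikhonov parameter can lose a power of $m$. We also determine the optimal error, up to a factor $m^{o(1)}$, for every bounded symmetric convex hypothesis class and every norm.

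*Key words and phrases:* Learning theory, Reproducing kernel Hilbert space, Uniform convergence, Minimax error, Generic chaining, Duality of entropy.

## 1. Introduction

One thought runs through this paper:

*How a function should be learned depends on how the error will be measured.*

The $L^2$ theory hides this, because there the norm that measures the error also measures the information in the data. Smale and Zhou [21] asked for estimates in the uniform and $C^s$ norms as well, and derived them from an estimate in the RKHS norm. We ask for the best estimate possible in each norm, for each kernel and each marginal distribution.

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and **regression function** $f_\rho(x)=E(y|x)$. The conditional distributions are regarded as given at every $x$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, is drawn independently from $\rho$. We write $\mathbf x=(x_i)_{i=1}^m$, and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$.

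Let $K$ be a Mercer kernel with RKHS $\mathcal H_K$ and sections $K_x=K(x,\cdot)$. We assume
$$K(x,x)\le1,\qquad \|f_\rho\|_K\le1. \tag{1.1}$$
The case $|y|\le M$, $K(x,x)\le\kappa^2$, $\|f_\rho\|_K\le M/\kappa$ reduces to this one by scaling. The **integral operator** on $\mathcal H_K$ and its sampled version are
$$L_Kf=\int_Xf(x)K_x\,d\rho_X,\qquad L_{\mathbf x}f=\frac1m\sum_{i=1}^mf(x_i)K_{x_i}.$$
Both are positive and have norm at most $1$, and $\langle f,L_Kf\rangle_K=\|f\|_\rho^2$. The Tikhonov scheme of [21] is
$$f_{\mathbf z,\lambda}=(L_{\mathbf x}+\lambda I)^{-1}\frac1m\sum_{i=1}^my_iK_{x_i}. \tag{1.2}$$

To measure the error, fix a compact set $T\subset\mathcal H_K$ containing a nonzero element, and put
$$\|f\|_T=\sup_{t\in T}|\langle t,f\rangle_K|.$$
The choice $T=\{K_x:x\in X\}$ gives the uniform norm. By Schauder's theorem, every seminorm in which the unit ball of $\mathcal H_K$ is totally bounded has this form. Examples are the $L^q$ norm of any probability measure on $X$, and the $C^s$ norm under the hypotheses of [21, Corollary 1].

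A **scheme** is a measurable rule giving a number $f_{\mathbf z}(t)$ for each $t\in T$. Its error is
$$\|f_{\mathbf z}-f_\rho\|_T:=\sup_{t\in T}|f_{\mathbf z}(t)-\langle t,f_\rho\rangle_K|.$$
For the uniform norm, $f_{\mathbf z}$ is simply a function on $X$. In general it can be replaced by a nearest element of the unit ball of $\mathcal H_K$, which at most doubles the error. The scheme is **linear** if $f_{\mathbf z}(t)=\sum_ic_i(\mathbf x,t)y_i$. Linearity in $t$ is not required.

The **optimal error** is
$$\mathcal E_m=\inf_{\text{schemes}}\ \sup_\rho\ E\|f_{\mathbf z}-f_\rho\|_T, \tag{1.3}$$
where $\rho$ ranges over the distributions with the given marginal that satisfy (1.1). The schemes in (1.3) may depend on $\rho_X$. Restricting them to be linear defines $\mathcal E_m^{\rm lin}$.

For $\lambda>0$ define norms on $\mathcal H_K$ by
$$\|t\|_\lambda^2=\lambda\langle t,(L_K+\lambda I)^{-1}t\rangle_K,\qquad \|t\|_{\mathbf x,\lambda}^2=\lambda\langle t,(L_{\mathbf x}+\lambda I)^{-1}t\rangle_K.$$
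Both are at most $\|t\|_K$. Set
$$\ell=\lceil\log_2m\rceil,\qquad\lambda_k=2^k/m,\quad 0\le k\le\ell .$$
A **chain** is a sequence $\mathbf A=(A_0,\dots,A_\ell)$ of nonempty subsets of $\mathcal H_K$ with $A_0=\{0\}$ and $|A_k|\le2^{2^k}$. Its cost is
$$\Gamma(\mathbf A)=\sup_{t\in T}\ \min_{a_k\in A_k}\Big\{\sum_{k=1}^\ell\|a_k-a_{k-1}\|_{\lambda_k}+\|t-a_\ell\|_K\Big\}. \tag{1.4}$$
The sampled cost $\Gamma_{\mathbf x}(\mathbf A)$ is defined in the same way with the norms $\|\cdot\|_{\mathbf x,\lambda_k}$.

**Learning Scheme.** Choose a chain whose sampled cost is at most twice the infimum. For $t\in T$, let $(a_k(t))$ attain the minimum in the definition of that cost, and put
$$f^*_{\mathbf z}(t)=\sum_{k=1}^\ell\big\langle a_k(t)-a_{k-1}(t),\,f_{\mathbf z,\lambda_k}\big\rangle_K. \tag{1.5}$$

For measurability, take the elements of chains from a countable dense set and always make the first admissible choice. The scheme is linear and does not use $\rho_X$. Its finer increments are more numerous, so they receive more regularization.

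Earlier optimality results restrict the norm. Rates in $L^2_{\rho_X}$ and in the Hilbert scale of $L_K$ are known under eigenvalue conditions [7], [5], [12]. Quadratic losses under general random designs are treated in [18]. For a single linear functional, linear schemes are optimal up to a constant [10]. For the maximum of $N$ functionals, estimating each one separately is optimal up to $\sqrt{\log N}$ [15], but for a general Mercer kernel the required $\log N$ can be a power of $m$. Near-optimality of linear schemes is also known when the dual ball of the norm has a suitable semidefinite description [14].

For the uniform norm, spectral upper and lower bounds appear in [9]. An upper bound for (1.2) through the complexity of the kernel sections appears in [19]. Entropy determines the optimal error when the loss is the metric that governs testing [4], [23], [17]. For other dual norms, entropy and its duality determine the sample complexity up to polynomial factors in the accuracy [13]. Estimating increments along a chain, each at its own confidence level, is an idea used for uniform mean estimation in [2].

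To our knowledge, none of this work determines even the exponent of (1.3) in the uniform norm for a general kernel and marginal.

## 2. Main Results on the Optimal Errors

Throughout, $c$ and $C$ are positive absolute constants whose values may change. Our estimates involve the data-independent quantity
$$\gamma_m=\gamma_m(T)=\inf_{\mathbf A}\Gamma(\mathbf A).$$

**Theorem 1.** *For all $K$, $\rho_X$, $T$ and $m\ge2$,*
$$c\gamma_m\le\mathcal E_m^{\rm lin}\le\sup_\rho E\|f^*_{\mathbf z}-f_\rho\|_T\le C\gamma_m .$$
*Moreover, for $0<\delta<1$, we have $\|f_{\mathbf z}^*-f_\rho\|_T\le C\log^{3/2}(4/\delta)\,\gamma_m$ with confidence $1-\delta$.*

To compare with all schemes we use entropy numbers. Put $\varepsilon_0=\sup_{t\in T}\|t\|_{\lambda_0}$. For $k\ge1$, let $\varepsilon_k$ be the infimum of the $\varepsilon$ such that $2^{2^k}$ balls of radius $\varepsilon$ in the norm $\|\cdot\|_{\lambda_k}$ cover $T$. The norm changes together with the number of balls.

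**Theorem 2.** *For all $K$, $\rho_X$, $T$ and $m\ge2$,*
$$\mathcal E_m\ge c\max_{0\le k\le\ell}\varepsilon_k,\qquad\gamma_m\le C\sum_{k=0}^\ell\varepsilon_k. \tag{2.1}$$
*Consequently*
$$\frac{c\,\gamma_m}{\log m}\le\mathcal E_m\le C\gamma_m. \tag{2.2}$$

When the $\varepsilon_k$ rise and then fall geometrically, (2.1) determines $\mathcal E_m$ up to constants. For Hölder kernels on Euclidean sets the possible loss is always small.

**Corollary 1.** *Let $X\subset\mathbb R^n$ and let $K\not\equiv0$ be Hölder continuous. In the uniform norm, for every $\rho_X$ and $m\ge16$, we have $\gamma_m\le C_K(\log\log m)\,\mathcal E_m$, where $C_K$ depends only on $K$ and $X$.*

**Proof.** The map $x\mapsto K_x$ is Hölder continuous into $\mathcal H_K$. Hence $\varepsilon_k\le C_K2^{-2^k/D}$ for some $D$ depending only on $K$ and $X$. The terms with $2^k\ge D\log_2m$ have sum at most $C_K/m$, whereas $\varepsilon_0\ge\sup_x\|K_x\|_K/\sqrt{m+1}$. There are $O(\log\log m)$ other terms. Apply (2.1). ∎

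Experience with quadratic losses and single functionals suggests that linear schemes should be optimal up to a constant on a Hilbert ball. This is false, and the logarithm in (2.2) is nearly the right factor.

**Theorem 3.** *For every sufficiently large $m$ there are a finite set $X$, a kernel $K$ and a marginal $\rho_X$ of full support such that, in the uniform norm,*
$$\mathcal E_m^{\rm lin}\ge c\,\frac{\log m}{\log\log m}\,\mathcal E_m .$$

The use of several parameters in (1.5) can change the exponent.

**Theorem 4.** *There are a Mercer kernel and a marginal, independent of $m$, for which $\mathcal E_m$ and $\gamma_m$ in the uniform norm are both of order $(\log m/m)^{1/4}$, while for large $m$*
$$\sup_\rho E\inf_{\lambda>0}\|f_{\mathbf z,\lambda}-f_\rho\|_{C(X)}\ge c\,m^{-2/9}.$$

**Remark.** The condition $\|L_K^{-r}f_\rho\|_\rho\le1$ of [21], with $r>\frac12$, describes the unit ball of the RKHS of the Mercer kernel $\langle K_x,L_K^{2r-1}K_{x'}\rangle_K$. Theorems 1 and 2 apply to that kernel, and the norm $\|\cdot\|_K$ is then admissible. So they cover every such $r$, although the resulting scheme uses $\rho_X$.

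Section 8 treats hypothesis classes that are not Hilbert balls.

## 3. Probability Estimates along a Chain

We compare $L_{\mathbf x}$ with $L_K$ one vector at a time. This avoids the logarithm that an operator norm estimate would introduce.

**Lemma 1.** *Fix $t\in\mathcal H_K$ and $\lambda,\tau>0$, and put $\theta=\tau/(m\lambda)$.*

(a) *With confidence $1-2e^{-\tau}$, $\ \|t\|_{\mathbf x,\lambda}\le C(1+\theta)\|t\|_\lambda$.*

(b) *Given $\mathbf x$, with confidence $1-2e^{-\tau}$, $\ |\langle t,f_{\mathbf z,\lambda}-f_\rho\rangle_K|\le(1+\sqrt{2\theta})\|t\|_{\mathbf x,\lambda}$.*

**Proof.** (a) Let $u=(L_K+\lambda I)^{-1}t$ and $a=\|t\|_\lambda$. Then $a^2=\lambda^2\|u\|_K^2+\lambda\|u\|_\rho^2$. So the random vector $u(x)K_x$ has norm at most $a/\lambda$ and second moment at most $a^2/\lambda$. The vector-valued Bennett inequality [21, Lemma 2] gives, with the stated confidence,
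$$\Delta:=\|(L_K-L_{\mathbf x})u\|_K\le Ca(\theta+\sqrt\theta).$$
Since $t=(L_{\mathbf x}+\lambda I)u+(L_K-L_{\mathbf x})u$,
$$\|t\|_{\mathbf x,\lambda}\le\big(\lambda\langle u,(L_{\mathbf x}+\lambda I)u\rangle_K\big)^{1/2}+\Delta\le(a^2+a\Delta)^{1/2}+\Delta\le a+2\Delta .$$

(b) Let $v=(L_{\mathbf x}+\lambda I)^{-1}t$. By (1.2),
$$\langle t,f_{\mathbf z,\lambda}-f_\rho\rangle_K=-\lambda\langle v,f_\rho\rangle_K+\frac1m\sum_i(y_i-f_\rho(x_i))v(x_i).$$
Also $\|t\|_{\mathbf x,\lambda}^2=\lambda^2\|v\|_K^2+\frac\lambda m\sum_iv(x_i)^2$. Bound the first term by (1.1) and the second by Hoeffding's inequality. ∎

**Proof of the upper bounds in Theorem 1.** At level $k$ a chain has at most $2^{2^{k+1}}$ increments $a_k-a_{k-1}$. Let $s\ge1$, and apply either part of Lemma 1 to all increments, with $\lambda=\lambda_k$ and $\tau=2^k(s+2)$. The total probability of failure is at most
$$\sum_{k\ge1}2\cdot2^{2^{k+1}}e^{-2^k(s+2)}\le e^{-s}.$$

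Fix a chain $\mathbf A$ with $\Gamma(\mathbf A)\le2\gamma_m$. Part (a) gives $\Gamma_{\mathbf x}(\mathbf A)\le Cs\gamma_m$. The chain $\mathbf A^*$ chosen by the scheme then also satisfies $\Gamma_{\mathbf x}(\mathbf A^*)\le Cs\gamma_m$.

This chain depends only on $\mathbf x$, so part (b) applies to its increments. From
$$f_{\mathbf z}^*(t)-\langle t,f_\rho\rangle_K=\sum_{k=1}^\ell\langle a_k(t)-a_{k-1}(t),f_{\mathbf z,\lambda_k}-f_\rho\rangle_K-\langle t-a_\ell(t),f_\rho\rangle_K$$
we obtain $\|f_{\mathbf z}^*-f_\rho\|_T\le C\sqrt s\,\Gamma_{\mathbf x}(\mathbf A^*)$. Thus the error is at most $Cs^{3/2}\gamma_m$ with confidence $1-2e^{-s}$. Integrating over $s$ bounds its expectation. ∎

## 4. Lower Bounds for Linear Schemes

We shall build a random regression function whose $T$-norm is of order at least $\gamma_m$, but whose sample values a linear scheme cannot separate from noise.

Let $g$ be the isonormal Gaussian process on a Hilbert space, so that $Eg(u)g(v)=\langle u,v\rangle$. Write $w(U)=E\sup_{u\in U}g(u)$, and let $\epsilon$ be a vector of independent random signs. We use the following published results.

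* **Minimax theorem** [11]. For a real function that is concave and upper semicontinuous on a compact convex set in one variable, and convex on a convex set in the other, the maximum and infimum may be interchanged.
* **Majorizing measure theorem** [22]. If $U$ is finite and $0\in U$, there are $U_k\subset U$ with $U_0=\{0\}$, $|U_k|\le2^{2^k}$, and $\sum_{k\ge0}2^{k/2}\operatorname{dist}(u,U_k)\le Cw(U)$ for all $u\in U$. Consequently, a centered random vector $\eta$ satisfying (4.1) below has $E\sup_{u\in U}\langle u,\eta\rangle\le C\beta w(U)$ for every $U\subset\mathbb R^m$.
* **Bernoulli theorem** [3]. Every finite $U\subset\mathbb R^m$ is contained in a sum $U_1+U_2$ with $\sup_{u\in U_1}\|u\|_{\ell^1}+w(U_2)\le CE\max_{u\in U}|\langle u,\epsilon\rangle|$.

**Lemma 2.** *Let $\eta$ be a random vector in $[-1,1]^m$ such that, for some $\beta\ge1$,*
$$\|\langle b,\eta\rangle\|_{L^p}\le\beta\sqrt p\,|b|,\qquad\forall b\in\mathbb R^m,\ p\ge1. \tag{4.1}$$
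*Then $E\max_{u\in U}|\langle u,\eta\rangle|\le C\beta\,E\max_{u\in U}|\langle u,\epsilon\rangle|$ for every finite $U\subset\mathbb R^m$.*

**Proof.** Replace $U$ by $U\cup(-U)$ and multiply $\eta$ by an independent sign. Neither side changes, and $\eta$ is now centered. Decompose $U$ by the Bernoulli theorem. On $U_1$ use $|\eta_i|\le1$, and on $U_2$ use the majorizing measure theorem. ∎

Put $B=(mL_K)^{1/2}$. For a finite set $T'\subset\mathcal H_K$ and a family $u=(u_t)_{t\in T'}$ in $\mathcal H_K$, define
$$\Phi(u)=E\max_{t\in T'}\big\{\|t-Bu_t\|_K+g(u_t)\big\},\qquad G(T')=\inf_u\Phi(u).$$
As $g$ is centered and norms are nonnegative,
$$\max_t\|t-Bu_t\|_K\le\Phi(u),\qquad w(\{u_t\})\le\Phi(u). \tag{4.2}$$

**Lemma 3.** *If $0\in T'$, then $\gamma_m(T')\le CG(T')$.*

**Proof.** Given $u$, put $v_t=u_t-u_0$. By (4.2), $\|t-Bv_t\|_K\le2\Phi(u)$, and the set $U=\{v_t\}$ contains $0$ and has $w(U)\le\Phi(u)$. Take the sets $U_k$ from the majorizing measure theorem and put $A_k=BU_k$.

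For every $v\in\mathcal H_K$,
$$\|Bv\|_{\lambda_k}\le2^{k/2}\|v\|_K,\qquad\|Bv\|_K\le2^{\ell/2}\|v\|_K.$$
In (1.4), let $a_k$ be the image under $B$ of a point of $U_k$ nearest to $v_t$. This gives $\Gamma(\mathbf A)\le C\Phi(u)$. ∎

Next we dualize $G$. The couplings that appear are those of Fernique's functional; see [22].

**Lemma 4.** *There are a probability vector $(\mu_t)_{t\in T'}$ and functions $f_t$ with $\|f_t\|_K\le1$ such that*
$$\sum_t\mu_t\langle t,f_t\rangle_K=G(T'),\qquad\sum_t\mu_te^{\langle v,Bf_t\rangle_K}\le e^{\|v\|_K^2/2},\quad\forall v\in\mathcal H_K. \tag{4.3}$$

**Proof.** Consider the families of random variables $\varphi_t\ge0$ with $\sum_t\varphi_t=1$, defined on the probability space of $g$. They form a weakly compact convex set in $L^2$. The number $\Phi(u)$ is the maximum over this set of
$$\sum_tE\,\varphi_t\big(\|t-Bu_t\|_K+g(u_t)\big).$$
Put $\mu_t=E\varphi_t$. When $\mu_t>0$, define $b_t\in\mathcal H_K$ by $\mu_t\langle v,b_t\rangle_K=E\varphi_tg(v)$. By the minimax theorem, some family satisfies
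$$G(T')=\sum_{\mu_t>0}\mu_t\inf_v\big\{\|t-Bv\|_K+\langle v,b_t\rangle_K\big\}.$$

Write $\|t-Bv\|_K=\max_{\|f\|_K\le1}\langle t-Bv,f\rangle_K$ and apply the minimax theorem again. The infimum equals
$$\max\{\langle t,f\rangle_K:\|f\|_K\le1,\ Bf=b_t\},$$
with value $-\infty$ if there is no such $f$. That case is excluded because $G(T')\ge0$. Let $f_t$ be a maximizer, and put $f_t=0$ when $\mu_t=0$. This proves the identity in (4.3).

By Jensen's inequality, $\mu_te^{\langle v,b_t\rangle_K}\le E\varphi_te^{g(v)}$. Summing over $t$ proves the inequality. ∎

The inequality in (4.3) concerns $L_K$. The next lemma shows that it survives sampling with no logarithmic loss. The self-improving moment estimate in its proof is of the kind used in [20].

**Lemma 5.** *Let $F$ equal $f_t$ with probability $\mu_t$. There is a set $\Omega\subset X^m$ of measure at least $\frac12$ such that, for each $\mathbf x\in\Omega$, the random vector $(F(x_i))_{i=1}^m$ satisfies (4.1) with an absolute constant $\beta$.*

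**Proof.** For $p\ge2$ let
$$Z_p=\{E[\psi F]:\|\psi\|_{L^{p/(p-1)}}\le1\},\qquad V_p(\mathbf x)=\sup_{h\in Z_p}\sum_{i=1}^mh(x_i)^2.$$
The set $Z_p$ lies in the unit ball of a finite-dimensional subspace of $\mathcal H_K$, and $\sup_{h\in Z_p}\langle v,h\rangle_K=\|\langle v,F\rangle_K\|_{L^p}$. In particular,
$$V_p(\mathbf x)^{1/2}=\sup_{|b|\le1}\Big\|\sum_ib_iF(x_i)\Big\|_{L^p}. \tag{4.4}$$

By (4.3), $\|\langle v,BF\rangle_K\|_{L^p}\le C\sqrt p\,\|v\|_K$. Hence $m\|h\|_\rho^2=\|Bh\|_K^2\le Cp$ for $h\in Z_p$. Since $\|F\|_K\le1$, we also have
$$w(Z_p)=E_g\big(E_F|g(F)|^p\big)^{1/p}\le\sqrt p .$$
Symmetrization with independent standard Gaussian variables $g_i$ gives
$$EV_p\le Cp+CE\sup_{h\in Z_p}\sum_ig_ih(x_i)^2 .$$
For $h,h'\in Z_p$,
$$\sum_i\big(h(x_i)^2-h'(x_i)^2\big)^2\le4V_p(\mathbf x)\|h-h'\|_K^2 .$$
So, given $\mathbf x$, the Sudakov–Fernique inequality bounds the Gaussian expectation by $2V_p^{1/2}w(Z_p)$. Therefore $EV_p\le Cp+C\sqrt{p\,EV_p}$, and it follows that $EV_p\le Cp$.

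A supremum of sums of independent $[0,1]$-valued terms is self-bounding, so $Ee^{V_p}\le\exp((e-1)EV_p)$ by [6, Theorem 6.12]. Thus $V_p\le Cp$ outside a set of measure $e^{-p}$. These measures have sum less than $\frac12$ over $p=2,4,8,\dots$. Now (4.4) and the monotonicity of $L^p$ norms prove the lemma. ∎

**Proposition 1.** *For every finite $T'\subset T$, we have $G(T')\le C\mathcal E_m^{\rm lin}$.*

**Proof.** Let a linear scheme with coefficients $c_i(\mathbf x,t)$ have worst expected error $e$. Use labels $\pm1$ with regression function $f_t$. Jensen's inequality, applied given $\mathbf x$, shows that
$$D(\mathbf x):=\sum_t\mu_t\Big|\langle t,f_t\rangle_K-\sum_ic_i(\mathbf x,t)f_t(x_i)\Big|$$
has expectation at most $e$. Labels $\pm1$ with regression function $0$ show the same for
$$N(\mathbf x):=E_\epsilon\max_{t\in T'}\Big|\sum_ic_i(\mathbf x,t)\epsilon_i\Big|.$$
For $\mathbf x\in\Omega$, Lemmas 4, 5 and 2 give
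$$G(T')\le D(\mathbf x)+E_F\max_{t\in T'}\Big|\sum_ic_i(\mathbf x,t)F(x_i)\Big|\le D(\mathbf x)+CN(\mathbf x).$$
Integration over $\Omega$ yields $G(T')\le Ce$. ∎

**Proof of the lower bound in Theorem 1.** Adding $0$ to $T$ does not change $\mathcal E_m^{\rm lin}$ and does not decrease $\gamma_m$. Let $T'\subset T$ be a finite $\delta$-net in $\mathcal H_K$ containing $0$. By Lemma 3 and Proposition 1,
$$\gamma_m(T)\le\gamma_m(T')+\delta\le C\mathcal E_m^{\rm lin}+\delta .$$
Let $\delta\to0$. ∎

## 5. Lower Bounds by Duality of Entropy

We begin with a standard testing bound. It holds when the unit ball of $\mathcal H_K$ in (1.3) is replaced by any symmetric convex class $W$ of functions bounded by $1$.

**Lemma 6.** *Let $f_1,\dots,f_J\in W$ satisfy $\|f_j\|_\rho^2\le\lambda_k$ and $\|f_i-f_j\|_T\ge\varepsilon$ for $i\ne j$. If $\log_2J\ge2^k/b$ with $b\ge1$, then $\mathcal E_m\ge c\varepsilon/\sqrt b$.*

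**Proof.** Put $\eta=1/(4\sqrt b)$. Let $P_j$ be the law of the sample for labels $\pm1$ with regression function $\eta f_j$. Bounding relative entropy by the $\chi^2$ divergence for each label gives
$$\mathrm{KL}(P_j,P_1)\le\tfrac43m\eta^2\|f_j-f_1\|_\rho^2\le\frac{2^k}{3b}\le\tfrac12\log J .$$
Birgé's inequality [16, Corollary 2.18] states that disjoint events $\Omega_j$ satisfy
$$\min_jP_j(\Omega_j)\le\max\Big\{0.85,\ \frac{\max_j\mathrm{KL}(P_j,P_1)}{\log J}\Big\}.$$
Apply it to $\Omega_j=\{\|f_{\mathbf z}-\eta f_j\|_T<\eta\varepsilon/2\}$. ∎

Lemma 6 needs many separated functions, whereas $\varepsilon_k$ supplies many separated functionals. The theorem of Artstein, Milman and Szarek [1] connects the two. Let $\mathcal N(U,V)$ be the least number of translates of $V$ that cover $U$. There are absolute constants $a,b\ge1$ such that, for every symmetric convex body $U$ in a Euclidean space with unit ball $D$,
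$$\mathcal N(U,\varepsilon D)\le\mathcal N\big(D,(\varepsilon/a)U^\circ\big)^b,\qquad\forall\varepsilon>0. \tag{5.1}$$
Here $U^\circ$ is the polar body.

**Proof of Theorem 2.** Fix $k$ and put $Q=\lambda_k^{1/2}(L_K+\lambda_kI)^{-1/2}$. Then $\|t\|_{\lambda_k}=\|Qt\|_K$. If $\|h\|_K\le1$, then $\|Qh\|_K\le1$ and $\|Qh\|_\rho^2\le\lambda_k$.

For $k=0$, take $t\in T$ with $\|Qt\|_K=\varepsilon_0$ and put $h=Qt/\varepsilon_0$. Lemma 6, applied to $\pm Qh$, gives $\mathcal E_m\ge c\varepsilon_0$.

For $k\ge1$, let $0<\varepsilon<\varepsilon_k$. There are $2^{2^k}+1$ points $t_i\in T$ whose images $Qt_i$ are more than $\varepsilon$ apart. Let $U$ be the convex hull of the points $\pm Qt_i$, regarded as a body in their span. Then $\mathcal N(U,\frac\varepsilon2D)>2^{2^k}$.

A maximal separated set is a covering. So (5.1) provides $J>2^{2^k/b}$ points $h_j\in D$ with
$$\|Qh_j-Qh_{j'}\|_T\ge\max_i|\langle Qt_i,h_j-h_{j'}\rangle_K|>\frac\varepsilon{2a},\qquad j\ne j'.$$
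Lemma 6, applied to the functions $Qh_j$, proves the first inequality in (2.1).

For the second, take $A_k$ to be the centers of a nearly optimal covering and $a_k$ a center nearest to $t$. Then use
$$\|\cdot\|_{\lambda_k}\le\sqrt2\,\|\cdot\|_{\lambda_{k-1}},\qquad\|\cdot\|_K\le\sqrt2\,\|\cdot\|_{\lambda_\ell}.$$
Finally, (2.2) follows from (2.1) and Theorem 1. ∎

## 6. Distributions on Which Nonlinear Schemes Gain

The example is a tree of depth $d$. A linear scheme pays for the noise at every level. A quadratic test can find the few nodes that carry signal, and then only one level on each branch has to be paid for.

**Proof of Theorem 3.** *The construction.* Let $d$ be the largest integer with $d^{35(d+1)}\le m$. Then $d\ge c\log m/\log\log m$. Put
$$p_j=d^{5(j+1)}\quad(0\le j\le d),\qquad p=p_d,\qA *word* is a sequence $s=(s_1,\dots,s_d)$ with $s_j\in\{-1,1\}^{p_j}$. Its *node of level $j$* is the prefix $s|j=(s_1,\dots,s_{j-1})$. There are at most $4^{p_{j-1}}$ nodes of level $j$, at most $4^p$ nodes in all, and at most $4^p$ words.

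By Hoeffding's inequality, random sign vectors provide unit vectors $\omega_v\in\mathbb R^{8p^3}$, one for each node $v$, whose mutual inner products are at most $1/p$ in absolute value. Let $N=8p^4$. For $v$ of level $j$, define an isometry $I_v:\mathbb R^{p_j}\to\mathbb R^N$ by $I_va=\omega_v\otimes a$, where $\mathbb R^{p_j}\subset\mathbb R^p$. For any set of at most $p/2$ nodes, the Gram matrix of the $\omega_v$ has its spectrum in $[\frac12,\frac32]$. Hence, for sums over such a set,
$$\Big|\sum_vI_va_v\Big|^2\ge\frac12\sum_v|a_v|^2,\qquad\sum_v|I_v^T\theta|^2\le\frac32|\theta|^2. \tag{6.1}$$

Define
$$t_s=\sum_{j=1}^d\frac{I_{s|j}\,s_j}{p_j},\qquad n=\Big\lfloor\frac m{6N}\Big\rfloor,\qquad\beta=\frac R{\sqrt n}.$$
Then $|t_s|\le\sum_jp_j^{-1/2}\le2p_1^{-1/2}$. Since $m\ge p^7$, we have $n\ge p^2$ and $\beta\le1/R$.

Let $X\subset\mathbb R^N$ consist of the points $\beta e_1,\dots,\beta e_N$ and all the $t_s$, and let $K(x,x')=x\cdot x'$. Give each $\beta e_i$ mass $(1-m^{-2})/N$, and spread the remaining mass evenly over the $t_s$. Then $\mathcal H_K=\mathbb R^N$, $T=X$, and
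$$\|B\|^2\le m\beta^2/N+1/m\le9R^2.$$

*Linear schemes.* Let $T'=\{t_s\}$. If the $\omega_v$ were orthonormal, we could choose $s_1,s_2,\dots$ successively as the signs of the Gaussian coordinates at the current node. This would give $w(T')\ge d\sqrt{2/\pi}$. A difference $t_s-t_{s'}$ involves at most $2d$ nodes. So (6.1) and the Sudakov–Fernique inequality give $w(T')\ge d/\sqrt\pi$ for the actual vectors.

On the other hand, (4.2) shows that for any family $u$,
$$w(T')\le w(\{t-Bu_t\})+w(\{Bu_t\})\le\big(\sqrt{2\log4^p}+\|B\|\big)\Phi(u)\le5R\,\Phi(u).$$
Proposition 1 now gives
$$\mathcal E_m^{\rm lin}\ge cd/R. \tag{6.2}$$

*A nonlinear scheme.* We clip all estimates to $[-1,1]$, so events of probability $O(1/R)$ may be ignored. Note that $R=e^{O(d\log d)}$. At the points $\beta e_i$ we output $0$, with error at most $1/R$.

Write $f_\rho(x)=\theta\cdot x/R$ with $|\theta|\le R$. Except with probability $Ne^{-cn}$, every point $\beta e_i$ is sampled at least $3n$ times. Condition on such an $\mathbf x$. At each of these points, sum three disjoint groups of $n$ labels and divide each sum by $\sqrt n$. This produces
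$$Y=\theta+\xi,\qquad Y'=\theta+\xi',\qquad Y''=\theta+\xi''.$$
The three noise vectors are independent, and each satisfies $Ee^{b\cdot\xi}\le e^{|b|^2/2}$. We write $\theta_v=I_v^T\theta$, and likewise for the other vectors.

Call a node $v$ of level $j$ *active* if $Y_v'\cdot Y_v''\ge\tau_j:=p_j/d^2$. We have
$$Y_v'\cdot Y_v''-|\theta_v|^2=\theta_v\cdot\xi_v'+(\theta_v+\xi_v')\cdot\xi_v''.$$
A net argument on the unit sphere of $\mathbb R^{p_j}$ and the sub-Gaussian tail bound give
$$|\xi_v|+|\xi_v'|\le C\sqrt{p_j},\qquad\big|Y_v'\cdot Y_v''-|\theta_v|^2\big|\le C\sqrt{p_{j-1}}\,\big(|\theta_v|+\sqrt{p_j}\big), \tag{6.3}$$
except with probability $Ce^{-3p_{j-1}}$. So (6.3) holds for all nodes, except with probability $Ce^{-p_0}$.

The last bound in (6.3) is at most $Cd^{-1/2}(|\theta_v|^2+\tau_j)$. For large $d$, active nodes therefore have $|\theta_v|^2\ge\tau_j/2$, and inactive nodes have $|\theta_v|^2\le2\tau_j$. Fewer than $p$ nodes are active. Otherwise (6.1), applied to $\lfloor p/2\rfloor$ of them, would give $\lfloor p/2\rfloor d^8/2\le3p/2$.

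Estimate $Rf_\rho(t_s)=\sum_js_j\cdot\theta_{s|j}/p_j$ by
$$\sum_{j:\ s|j\text{ active}}\frac{s_j\cdot Y_{s|j}}{p_j}.$$
The error has three parts.

1. The inactive nodes contribute at most $\sum_j\sqrt{2\tau_j/p_j}=\sqrt2$.
2. The deepest active node $v$ of $s$, if there is one, contributes at most $C$ by (6.3).
3. The earlier active nodes contribute $b_v\cdot\xi$, where $|b_v|\le2p_1^{-1/2}$.

The prefix $v$ contains all the earlier sign vectors $s_j$. So $b_v$ depends only on $v$ and on the active set, which is independent of $\xi$. As fewer than $p$ nodes are active, $\max_v|b_v\cdot\xi|\le1$ except with probability $2pe^{-p_1/8}$.

All the exceptional probabilities are $O(1/R)$. Thus $\mathcal E_m\le C/R$, and comparison with (6.2) proves the theorem. ∎

## 7. Comparison with a Single Regularization Parameter

We use a classical fact [8]: for $\alpha>0$, the ellipsoid in $\ell^2$ with semiaxes $i^{-\alpha}$ can be covered by $2^p$ balls of radius $C_\alpha p^{-\alpha}$.

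**Proof of Theorem 4.** In $\ell^2$, with the linear kernel, let
$$X=\{e_i/i:i\ge1\}\cup Z,\qquad Z=\Big\{h:\sum_ii^{5/2}h_i^2\le1\Big\},\qquad\rho_X(\{e_i/i\})=\frac6{\pi^2i^2}.$$
Then $X$ is compact and $\mathcal H_K=\ell^2$. The operator $L_K$ is diagonal, with entries $6/(\pi^2i^4)$.

Direct maximization gives $\sup_i\|e_i/i\|_\lambda\le C\lambda^{1/4}$ and $\sup_{h\in Z}\|h\|_\lambda\le C\lambda^{5/16}$. Covering the two parts of $X$ separately, we obtain
$$\varepsilon_k\le C\min\{\lambda_k^{1/4},2^{-2^k}\}+C\min\{\lambda_k^{5/16},2^{-5k/4}\}.$$
Summed over $k$, the two terms give at most $C(\log m/m)^{1/4}$ and $Cm^{-1/4}$ respectively.

Conversely, choose $2^k$ between $\frac1{10}\log_2m$ and $\frac15\log_2m$. For large $m$, more than $2^{2^k}$ indices $i$ lie in $[\lambda_k^{-1/4},2\lambda_k^{-1/4}]$. The corresponding points $e_i/i$ are $c\lambda_k^{1/4}$ apart in the norm $\|\cdot\|_{\lambda_k}$. Theorems 1 and 2 now give the stated order of $\mathcal E_m$ and $\gamma_m$.

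For the scheme (1.2), let $n=\lceil m^{2/9}\rceil$ and take labels $\pm1$ with $f_\rho=e_n$. Let $N_i$ be the number of samples at $e_i/i$ and $\bar y_i$ their mean label. The $i$th coordinate of $f_{\mathbf z,\lambda}$ is
$$q_i\,i\bar y_i,\qquad q_i=\frac{N_i}{N_i+m\lambda i^2}.$$
With probability tending to $1$, the following three statements hold:
$$\frac{cm}{i^2}\le N_i\le\frac{Cm}{i^2}\quad(i\le n),\qquad n\bar y_n=1+o(1),\qquad\sum_{i<n}i^{-5/2}(i\bar y_i)^2\ge\frac{cn^{5/2}}m.$$
The first follows from Chernoff's bound. The other two follow from Chebyshev's inequality given $\mathbf x$. Indeed $n^4/m\to0$, and for $i<n$ the independent variables $N_i\bar y_i^2$ have mean $1$ and variance at most $2$.

On this event, consider any $\lambda>0$. If $\lambda\ge n^{-4}$, then $q_n\le1-c$, and the error at $e_n/n$ is at least $c/n$. If $\lambda<n^{-4}$, then $q_i\ge c$ for all $i<n$, and the supremum of the error over $Z$ is at least
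$$\Big(\sum_{i<n}i^{-5/2}(q_ii\bar y_i)^2\Big)^{1/2}\ge\frac{cn^{5/4}}{\sqrt m}.$$
Both lower bounds are of order $m^{-2/9}$. ∎

## 8. Error Analysis for Convex Hypothesis Classes

The optimal exponent can be found without any Hilbert structure. Let $W$ be a symmetric convex set of Borel functions from $X$ to $[-1,1]$. Let $T$ be any set of linear functionals on its span, uniformly bounded on $W$, and put $\|f\|_T=\sup_{t\in T}|t(f)|$. Define $\mathcal E_m$ and $\mathcal E_m^{\rm lin}$ as in (1.3), with the condition $f_\rho\in W$ in place of (1.1).

Let $W_k=\{f\in W:\|f\|_\rho^2\le\lambda_k\}$, and define the local packing radius
$$\Psi_m=\max_{0\le k\le\ell}\ \sup\Big\{\min_{i\ne j}\|f_i-f_j\|_T:\ f_1,\dots,f_{2^{2^k}}\in W_k\Big\}.$$

**Theorem 5.** *For all $W$, $T$, $\rho_X$ and $m\ge2$,*
$$c\,\Psi_m\le\mathcal E_m\le\mathcal E_m^{\rm lin}\le e^{C\sqrt{\log m}}\,\Psi_m .$$

In particular, in the uniform norm, linear schemes attain the optimal exponent on every such class.

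We first explain the idea. As in the minimum distance method [24], a covering yields finitely many linear statistics that exclude distant alternatives. The alternatives that survive lie near a smaller set $W_k$, which needs fewer statistics. These can therefore be estimated more accurately. Each repetition costs a constant factor, and we repeat about $\sqrt{\log m}$ times.

**Proof of Theorem 5.** The lower bound is Lemma 6 with $b=1$.

Put $W_*=\{f\in W:\|f\|_T\le\Psi_m\}$. Let $F_k\subset W_k$ be a maximal set whose mutual $T$-distances exceed $\Psi_m$. Then
$$|F_k|<2^{2^k},\qquad W_k\subset F_k+2W_*. \tag{8.1}$$
We also have $W_\ell=W$. Considering the pairs $\pm f$ shows that $W_0\subset W_*$.

Define
$$U_k=\{u:\|u\|_\rho\le\lambda_k^{-1/2},\ \|u\|_{L^\infty_{\rho_X}}\le\lambda_k^{-1}\},\qquad|h|_k=\sup_{u\in U_k}\langle u,h\rangle_\rho .$$
For $k'\le k$ we have $|h|_{k'}\le2^{k-k'}|h|_k$. Moreover, for $a>0$,
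$$h\in aW\ \text{ and }\ |h|_k\le a\quad\Longrightarrow\quad h\in aW_k. \tag{8.2}$$
To see this, take $a=1$. If $\|h\|_\rho>\sqrt{\lambda_k}$, then $u=h/(\sqrt{\lambda_k}\|h\|_\rho)$ lies in $U_k$ and $\langle u,h\rangle_\rho>1$.

Let $j=\lceil\sqrt\ell\,\rceil$, $k_i=\max\{\ell-ij,0\}$ and $a_i=6^i2^{j+1}$. We construct sets $V_i\subset U_{k_i}$ with $|V_i|\le2^{2^{k_i}}$, for $0\le i<j$, such that
$$D_i:=\{h\in W:|\langle u,h\rangle_\rho|\le1\ \ \forall u\in V_0\cup\dots\cup V_{i-1}\}\subset a_i(W_*+W_{k_i}) \tag{8.3}$$
for $0\le i\le j$. This is clear for $i=0$.

Suppose (8.3) holds for some $i<j$. By (8.1), $D_i$ is covered by the convex sets
$$S_f=a_if+3a_iW_*\subset4a_iW,\qquad f\in F_{k_i}.$$
There are two cases for each $f$.

* If $\inf_{h\in S_f}|h|_{k_i}>1$, apply the minimax theorem on the weakly compact set $U_{k_i}$. It gives $u\in U_{k_i}$ with $\langle u,h\rangle_\rho>1$ for all $h\in S_f$. Put this $u$ into $V_i$. Then $S_f$ is disjoint from $D_{i+1}$.
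* Otherwise some $h_0\in S_f$ has $|h_0|_{k_i}\le2$, so that $|h_0|_{k_{i+1}}\le2^{j+1}\le4a_i$. By (8.2), $h_0\in4a_iW_{k_{i+1}}$. Hence $S_f\subset h_0+6a_iW_*\subset a_{i+1}(W_*+W_{k_{i+1}})$.

This proves (8.3) for $i+1$.

Since $k_j=0$, we have $\|h\|_T\le\Lambda:=2a_j\Psi_m$ on $D_j$. Let $V=\bigcup_iV_i$, and let $|\cdot|_W$ be the gauge of $W$. By homogeneity, for $t\in T$ and $h$ in the span of $W$,
$$|t(h)|\le\Lambda\max\Big\{|h|_W,\ \max_{u\in V}|\langle u,h\rangle_\rho|\Big\}.$$
By the Hahn–Banach theorem there are coefficients $\beta_u(t)$ such that
$$\sum_{u\in V}|\beta_u(t)|\le\Lambda,\qquad\sup_{h\in W}\Big|t(h)-\sum_{u\in V}\beta_u(t)\langle u,h\rangle_\rho\Big|\le\Lambda .$$

Consider the linear scheme
$$f_{\mathbf z}(t)=\sum_{u\in V}\beta_u(t)\,\frac1m\sum_{l=1}^my_lu(x_l).$$
Its error is at most $\Lambda(1+\max_{u\in V}\Delta_u)$, where $\Delta_u=|\frac1m\sum_ly_lu(x_l)-\langle u,f_\rho\rangle_\rho|$. For $u\in U_k$ and $s\ge1$, Bernstein's inequality gives $\mathrm{Prob}\{\Delta_u>s\}\le2e^{-c2^ks}$. Therefore $E\max_{u\in V_i}\Delta_u\le C$ for each $i$. The expected error is at most
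$$Cj\Lambda\le Cj\,12^j\,\Psi_m\le e^{C\sqrt{\log m}}\,\Psi_m.\qquad∎$$

**Example.** We return to the RKHS-norm estimate of [21]. Suppose the eigenvalues of $L_K$ are of order $i^{-b}$ with $b>1$, and $\|L_K^{-r}f_\rho\|_\rho\le1$ with $r>\frac12$. After the change of kernel in Section 2, $T$ is an ellipsoid with semiaxes of order $i^{-b(r-1/2)}$, and the eigenvalues are of order $i^{-2rb}$. Up to constants depending on these data,
$$\varepsilon_k\lesssim\min\{\lambda_k^{(2r-1)/(4r)},\ 2^{-kb(r-1/2)}\}.$$
A volume comparison gives the reverse inequality at the level where the two terms meet. Theorem 2 then shows that $\mathcal E_m$ is of order $m^{-b(2r-1)/(4rb+2)}$, with no logarithmic loss. This agrees with [5], and the exponent tends to the exponent $(2r-1)/(4r+2)$ of [21] as $b\to1$.

**Remark.** A factor $\log\log m$ remains between Theorems 2 and 3, and we do not know whether the factor in Theorem 5 can be reduced to a power of $\log m$. The scheme of Theorem 5 uses $\rho_X$. Our results concern sample size only, and we make no claim about the cost of finding the chain in (1.5).
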